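\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\capA}{C_{\mathrm{A}}}
\newcommand{\capB}{C_{\mathrm{B}}}
\newcommand{\fA}{f_{\mathrm{A}}}
\newcommand{\fB}{f_{\mathrm{B}}}
\newcommand{\uA}{u_{\mathrm{A}}}
\newcommand{\uB}{u_{\mathrm{B}}}
\newcommand{\stg}[1]{\mathcal{L}_{#1}}
\newcommand{\half}[1]{\left\lfloor\frac{#1}{2}\right\rfloor}

\begin{document}
\title{A Short Proof of the Payoff Theorem for the Mixed Gold and Mines Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for the Mixed Gold and Mines Game}
\institute{}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Jia, Rinard, and
Yang~\cite{jia} that determines the pure Nash equilibrium payoffs of the
two-player Mixed Gold and Mines Game. The proof covers all board sizes and all
pairs of capabilities under the original hypothesis $0<\rho<-\mu<1$, where
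$\rho$ is the payoff of a shared gold site and $\mu$ is the payoff of a mine.
It rests on one construction, which flips nonadjacent segments of the strategy
that covers all the gold and no mines.
\end{abstract}

\section{Introduction}

The payoffs of a game at equilibrium depend on which strategies its players are
capable of using. Yang et al.~\cite{yang} studied this dependence for equally
capable players and introduced the Gold and Mines Game. Jia et al.~\cite{jia}
allowed unequal capabilities and obtained the equilibrium payoffs of a
two-player version in closed form when $0<\rho<-\mu<1$. Their proof is the only
one we know of. It locates the line changes of a best response by a local case
analysis, counts the covered resources by removing those changes one at a time,
and studies an auxiliary game in which each player must use an exact number of
segments. An algorithm with a loop invariant and several boundary cases pads a
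strategy to that number.

We replace the local analysis, the auxiliary game, and the algorithm with one
direct construction (Lemma~\ref{lem:complete}). Because it accepts an arbitrary
strategy as input, it can be used three times: on the mirror image of the
opponent's strategy to show that all the gold is covered, on a player's own
strategy to fix that player's resource counts, and on constant strategies to
produce equilibria. We keep four ideas from~\cite{jia}: the payoff
identity~\eqref{eq:pay}, the resource counts (which have a precursor
in~\cite{yang}), the mirroring of the opponent, and the comparison of the two
starting lines. Everything we use is proved here. Section~\ref{sec:mcg} recalls
the framework, and Section~\ref{sec:mgmg} states and proves the theorem.

\section{Mixed Capability Games and Capability Transfer Function}
\label{sec:mcg}

We use the terminology of~\cite{jia}, restricted to pure strategies.

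\begin{definition}
In a \emph{mixed capability game}, each player has an increasing chain of
strategy spaces, and the player's \emph{capability} selects one of them. A
\emph{best response} maximizes a player's payoff over the selected space while
the other strategies are held fixed. A \emph{pure Nash equilibrium} (PNE) is a
strategy profile in which every strategy is a best response.
\end{definition}

\begin{definition}
The \emph{capability transfer function} sends each tuple of capabilities to the
set of payoff vectors of the resulting PNEs.
\end{definition}

\section{Mixed Gold and Mines Game}
\label{sec:mgmg}

The Mixed Gold and Mines Game (MGMG) has two players, A and B. Its parameters
are a board size $M\in\mathbb{Z}^+$, real numbers $\rho$ and $\mu$, and
capabilities $\capA,\capB\in\mathbb{Z}^+$.

\paragraph{Resource Layout:}
There are two horizontal lines, numbered $0$ and $1$. For $0\le k<M$, locations
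$4k$ and $4k+1$ hold gold sites, and locations $4k+2$ and $4k+3$ hold mines.
Resources at even locations lie on line $1$, and the others lie on line $0$.

\paragraph{Game Objective:}
A player earns $1$ for each gold site that they alone cover, $\rho$ for each
gold site that both players cover, and $\mu$ for each mine that they cover.

\paragraph{Strategy Space:}
A strategy is a function $f:\{0,\ldots,4M-1\}\to\{0,1\}$. It covers the resource
at location $i$ if that resource lies on line $f(i)$. Its \emph{segments} are
the maximal intervals on which it is constant. A player of capability $C$
chooses from the set $\stg{C}$ of strategies with at most $C$ segments.

\medskip
The following is Theorem~1 of~\cite{jia}.

\begin{theorem}
\label{thm:main}
Suppose $0<\rho<-\mu<1$, and put $\capA'=\min(\capA,2M+1)$ and
$\capB'=\min(\capB,2M+1)$. Every PNE of MGMG has payoffs
\begin{align*}
\uA &= \half{\capA'+t-1}\rho-\half{\capA'-t}\mu
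       +\half{\capB'-t}(\rho-1)+(\mu+1)M,\\
\uB &= \half{\capB'-t}\rho-\half{\capB'+t-1}\mu
       +\half{\capA'+t-1}(\rho-1)+(\mu+1)M
\end{align*}
for some $t\in\{0,1\}$. Moreover:
\begin{itemize}
\item If $\max(\capA,\capB)\le 2M$, both values of $t$ occur. Each is realized
  by a PNE in which A starts on line $t$ and B starts on line $1-t$.
\item If $\min(\capA,\capB)\le 2M<\max(\capA,\capB)$, PNEs exist. They all have
  $t=0$ if $\capA\le 2M$, and they all have $t=1$ if $\capB\le 2M$.
\item If $\min(\capA,\capB)\ge 2M+1$, there is exactly one PNE, and both values
  of $t$ give its payoffs.
\end{itemize}
\end{theorem}

Section~\ref{sec:br} bounds what a strategy can cover, shows that the bounds can
be met without giving up any gold, and deduces a description of best responses.
Section~\ref{sec:ctf} then proves the theorem. We assume $0<\rho<-\mu<1$
throughout.

\subsection{Characteristics of best responses}
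\label{sec:br}

The proof uses the following notation.
\begin{itemize}
\item A strategy $f$ covers $M+\alpha(f)$ gold sites and $M-\beta(f)$ mines. The
  number of gold sites missed by both $f$ and $g$ is $z(f,g)$.
\item A \emph{switch} of $f$ is a location $i$ with $f(i)\ne f(i+1)$. It is
  \emph{downward} if $f(i)=1$ and \emph{upward} otherwise.
\item The \emph{perfect cover} $f^*=1\;00\;11\;00\cdots00\;1$ is the unique
  strategy that covers all the gold and no mines. It has $2M+1$ segments. It
  switches downward at the locations $4k$ and upward at the locations $4k+2$.
\item Given a capability $C$ and $s\in\{0,1\}$, put
  \[
    a_s=\half{C+s-1},\qquad b_s=\half{C-s}.
  \]
  A strategy $f\in\stg{C}$ has \emph{type $s$} (for capability $C$) if
  $\alpha(f)=a_s$ and $\beta(f)=b_s$. For odd $C$ the two types coincide.
\end{itemize}

A player who uses $f$ against $g$ earns $\rho$ on each of $M+\alpha(f)$ gold
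sites, a further $1-\rho$ on each of the $M-\alpha(g)-z(f,g)$ that are not
shared, and $\mu$ on each of $M-\beta(f)$ mines. The payoff is therefore
\begin{equation}
\label{eq:pay}
  \underbrace{\rho\,\alpha(f)-\mu\,\beta(f)-(1-\rho)\,z(f,g)}_{\sigma(f)}
  \;+\;(\rho-1)\,\alpha(g)+(\mu+1)M .
\end{equation}
So the best responses to $g$ are the maximizers of $\sigma$, which is strictly
increasing in $\alpha$ and $\beta$ and strictly decreasing in $z$.

We begin with bounds that hold for every strategy.

\begin{lemma}
\label{lem:count}
If $f\in\stg{C}$ and $s=f(0)$, then $\alpha(f)\le a_s$ and $\beta(f)\le b_s$.
Both are equalities if $f$ has exactly $C-1$ switches and each is a switch of
$f^*$ in the same direction.
\end{lemma}

\begin{proof}
Counting the resources in pairs gives
\[
  \alpha(f)=\sum_{k=0}^{M-1}\bigl(f(4k)-f(4k+1)\bigr),\qquad
  \beta(f)=\sum_{k=0}^{M-1}\bigl(f(4k+3)-f(4k+2)\bigr).
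\]
Hence $\alpha(f)$ is at most the number of downward switches and $\beta(f)$ is
at most the number of upward ones, with equality when every switch agrees with
$f^*$. Switches alternate in direction. Starting from line $s$, a sequence of
$C-1$ switches thus has $a_s$ downward and $b_s$ upward ones, and a shorter
sequence has no more of either. \qed
\end{proof}

The next lemma is the main step.

\begin{lemma}
\label{lem:complete}
Let $C\le 2M$. Every $h\in\stg{C}$ has a \emph{completion}: a strategy
$f\in\stg{C}$ of type $h(0)$, with $f(0)=h(0)$, that covers every gold site
covered by $h$.
\end{lemma}

\begin{proof}
Let $I_0,\ldots,I_{2M}$ be the segments of $f^*$. For $j<2M$, let $x_j$ be the
unique gold location in $I_j$. The last segment consists of the mine location
$x_{2M}=4M-1$. Label $j$ \emph{good} if $h(x_j)=f^*(x_j)$ and \emph{bad}
otherwise. Along $x_0,\ldots,x_{2M}$, the value of $f^*$ changes at all $2M$
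steps and the value of $h$ changes at most $C-1$ times. So the label changes at
least $r=2M-(C-1)\ge1$ times, and there are indices $0=j_0<j_1<\cdots<j_r$ with
alternating labels. Move the last index $j_r$ to $2M$, carrying its label along.
Obtain $f$ from $f^*$ by flipping to the other line each segment $I_{j_i}$ for
which $j_i$ is bad.

We have $f(0)=h(0)$, since $I_0$ is flipped exactly when $h(0)\ne f^*(0)$. As
$I_{2M}$ holds no gold, any gold site missed by $f$ is some $x_{j_i}$ with $i<r$
and $j_i$ bad, so $h$ misses it too.

The labels alternate, so no two flipped segments are adjacent. Flipping
$I_{j_i}$ therefore just erases the switches at its ends: one if $i\in\{0,r\}$,
and two otherwise. This is also the number of pairs among
$(j_0,j_1),\ldots,(j_{r-1},j_r)$ that contain $j_i$. Each pair has exactly one
bad member, so $r$ switches are erased in total. The switches of $f$ are the
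remaining $2M-r=C-1$ switches of $f^*$, with unchanged directions, and $f$ has
type $h(0)$ by Lemma~\ref{lem:count}. \qed
\end{proof}

\begin{example}
Let $M=C=3$, so that $r=4$, and take $h$ as below.
\[
\setlength{\arraycolsep}{5pt}
\begin{array}{c|ccccccc}
 j   & 0 & 1  & 2  & 3  & 4  & 5  & 6\\ \hline
 f^* & 1 & 00 & 11 & 00 & 11 & 00 & 1\\
 h   & 0 & 00 & 00 & 11 & 11 & 11 & 1\\
 \text{label} & \text{bad} & \text{good} & \text{bad} & \text{bad}
     & \text{good} & \text{bad} & \text{good}\\
 f   & 0 & 00 & 00 & 00 & 11 & 00 & 0
\end{array}
\]
The indices $0,1,2,4,5$ have alternating labels. The bad index $5$ moves to $6$,
and flipping $I_0$, $I_2$, and $I_6$ gives the completion $f$.
\end{example}

The last lemma is the only place where we need $\rho<-\mu$ and $-\mu<1$
separately.

\begin{lemma}
\label{lem:br}
Let $C\le 2M$ and let $g$ be any strategy. Suppose $h\in\stg{C}$ satisfies
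$h(0)\ne g(0)$ and $z(h,g)=0$. Then the best responses to $g$ in $\stg{C}$ are
exactly the strategies $f$ of type $h(0)$ with $z(f,g)=0$.
\end{lemma}

\begin{proof}
Put $s=h(0)$, and put $v_i=\rho a_i-\mu b_i$ for $i\in\{0,1\}$. The strategies
described have $\sigma=v_s$, and a completion of $h$ is one of them. We show
that every other $f\in\stg{C}$ has $\sigma(f)<v_s$.

If $f(0)=s$ or $C$ is odd, then $\alpha(f)\le a_s$ and $\beta(f)\le b_s$ by
Lemma~\ref{lem:count}, and $z(f,g)\ge0$. One of these three inequalities is
strict, so $\sigma(f)<v_s$.

Otherwise $f(0)=g(0)=1-s$ and $C$ is even, so $v_0-v_1=-\mu-\rho$ lies strictly
between $0$ and $1-\rho$. If $s=0$, Lemma~\ref{lem:count} gives
$\sigma(f)\le v_1<v_0$. If $s=1$, both $f$ and $g$ miss the gold at location
$0$, and it gives $\sigma(f)\le v_0-(1-\rho)<v_1$. \qed
\end{proof}

\subsection{Capability Transfer Function of MGMG}
\label{sec:ctf}

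We now prove Theorem~\ref{thm:main}. Say that a profile $(\fA,\fB)$ is in
\emph{class $t$} if $z(\fA,\fB)=0$, $\fA$ has type $t$ for capability $\capA'$,
and $\fB$ has type $1-t$ for capability $\capB'$. For such a profile,
\eqref{eq:pay} gives exactly the two formulas of the theorem. It remains to show
that every PNE is in a class and to find which classes occur.

Gold always pays a positive amount and a mine a negative one. So for a player of
capability at least $2M+1$, the unique best response to any strategy is $f^*$.
Since $\alpha(f^*)=\beta(f^*)=M$, this strategy has both types for capability
$2M+1$. Exchanging the players replaces $t$ by $1-t$, so we may assume
$\capB\le\capA$.

\begin{itemize}
\item $2M<\capB$: The only PNE is $(f^*,f^*)$, which is in both classes.

\item $\capB\le 2M<\capA$: A must play $f^*$. By Lemma~\ref{lem:br} with $g=f^*$
  and $h\equiv0$, the best responses of B are the strategies of type $0$. So
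  PNEs exist, and all are in class $1$.

\item $\capA\le 2M$: Let $(\fA,\fB)$ be a PNE and put $t=1-\fB(0)$. The mirror
  image $h=1-\fB$ lies in $\stg{\capB}\subseteq\stg{\capA}$ and covers all the
  gold that $\fB$ misses. By Lemma~\ref{lem:br}, $\fA$ has type $t$ and
  $z(\fA,\fB)=0$. Replacing $\fB$ by a completion of $\fB$ keeps $z=0$ and
  attains both bounds of Lemma~\ref{lem:count}. As B cannot gain, $\fB$ already
  attains them and so has type $1-t$. Thus the PNE is in class $t$.

  Conversely, given $t\in\{0,1\}$, let $\fA\in\stg{\capA}$ and
  $\fB\in\stg{\capB}$ be completions of the constant strategies $t$ and $1-t$.
  They start on lines $t$ and $1-t$ and together cover all the gold, so the
  profile is in class $t$. It is a PNE by Lemma~\ref{lem:br}, applied to each
  player with $h$ equal to that player's own strategy.
\end{itemize}
This completes the proof of Theorem~\ref{thm:main}. \qed

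\end{document}
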